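# A Short Proof of Logarithmic-Round Convergence for Cross-Entropy Self-Organization with Exact Updates on Unimodal Problems

Claude

*Autonomous unpublished manuscript*

The cross-entropy-driven self-organization mechanism (CESM) of Chen, Sarrafzadeh, Low, and Zhang lets the $N$ nodes of a peer-to-peer system search jointly for an optimal status configuration. Their main theorem asserts that, on a unimodal problem with arbitrarily small threshold $\epsilon$, the optimum is found with probability $1-\delta$ at an expected cost of $O(\log N+\log\frac1\delta)$ samples. Their argument, however, replaces sample averages by exact means and counts sampling rounds. This article gives a short proof of that round bound, by one induction and one union bound. It requires only $\epsilon<m^{-N}$, where $m$ is the number of statuses per node. The bound is then extended to the actual mechanism, provided that each round uses exponentially many samples. The distinction between rounds and samples is necessary: with exact objective values and every sample counted, the printed theorem is shown to be false for every family of problems.

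Key Words and Phrases: Self-organization, cross-entropy method, replicator dynamics, runtime analysis

## 1. INTRODUCTION

In a peer-to-peer (P2P) application, each node picks its own working mode, while performance depends on all these choices together. Chen et al. [2010] proposed CESM to coordinate the choices without a central controller. The mechanism works in rounds. In each round the nodes draw $T$ random configurations, and each node shifts its sampling probabilities towards the statuses that it held in the good ones.

The main guarantee for CESM is Theorem 1 of Chen et al. [2010], called the *original theorem* here. It concerns problems that are *unimodal* with an arbitrarily small threshold $\epsilon$, a condition recalled in Section 4.1. It claims that, with probability at least $1-\delta$, the expected number of configurations sampled before the optimum is found is $O(\log N+\log\frac1\delta)$.

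This statement and its published proof measure different things. The proof begins by replacing the sample averages in the update rule with their means. We call the resulting rule the *exact update*. The proof then bounds the number of rounds needed to make the optimum a likely sample, and it does not charge for the $T$ samples in each round. **Read literally, as a bound on all samples, the original theorem is false, so we do not prove it in that form.** We prove in full the round bound that the original argument addresses. The contributions are as follows. Like the original analysis, they assume that nodes learn objective values exactly.

—A short proof is given that, for a unimodal problem with $\epsilon<m^{-N}$ and margin $\alpha$, a single sample is optimal with probability at least $1-\delta$ after $\lceil\alpha^{-1}\ln(Nm/\delta)\rceil$ exact updates (Theorem 1). The whole proof is Appendix II, and it uses no outside result.

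—The exact update is shown to be dispensable. The actual mechanism needs about twice as many rounds if $T$ is at least $m^N$ times an explicit polynomial factor (Theorem 2).

—The literal sample bound is refuted. CESM needs $\Omega(\sqrt{N/\log N})$ samples on every problem, and $\Omega(m^N)$ samples on some unimodal problems (Theorem 3).

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 describes the mechanism and states the results. Section 5 concludes. The proofs are in the appendixes.

## 2. RELATED WORK

Earlier work falls into two groups: analyses of sampling algorithms, and analyses of the deterministic dynamics that these algorithms approximate.

The closest work in the first group is Appendix II of Chen et al. [2010], the only earlier argument for the original theorem that we know. It derives a nonlinear recurrence for the probability of a node's optimal status and solves it under expectations. It then applies Markov's inequality, sums a series for a waiting time, and tunes an auxiliary accuracy to $1-(\log N)^{-1/N}$. We keep its underlying idea, that unimodality favors the optimal status by a fixed factor in each round. None of the steps just listed is needed.

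Related algorithms have also been studied. Höhfeld and Rudolph [1997] proved convergence of population-based incremental learning when one value of each bit is consistently better than the other. Wu et al. [2016] examined how the sample size affects the runtime of a cross-entropy algorithm. Droste [2005] and Krejca and Witt [2017] obtained runtime lower bounds from potential functions of the sampling probabilities. Theorem 3(a) is an elementary argument of that kind. The needle-in-a-haystack example in Theorem 3(b) is standard in black-box complexity [Droste et al. 2006].

In the second group, the exact update is familiar under other names. It is the infinite-population univariate marginal distribution algorithm with proportional selection [Mühlenbein 1997]. It is also the discrete replicator, or multiplicative weights, dynamics of a game in which all players share one payoff [Chastain et al. 2012; Meir and Parkes 2015]. Following the ratio of two probabilities is the classical way to show that such dynamics eliminate dominated strategies; see Hofbauer and Weibull [1996] and the survey by Viossat [2011].

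We borrow that device. The step added here is to apply the unimodality condition with one node reset to the uniform distribution, which turns the condition into a contraction of these ratios.

## 3. P2P MODEL AND THE SELF-ORGANIZATION PROBLEM

There are $N$ nodes, each with a local status in $\mathcal S=\{1,\dots,m\}$, where $m\ge2$. A *status configuration* is a string $C\in\mathcal S^N$, and $C[i]$ is the status of node $i$. A real-valued *optimization index* $OI(C)$ measures the quality of $C$. The nodes seek a configuration $C^*$ that maximizes $OI$. The mechanism does not depend on the names of the statuses, so we rename them at each node to make

$$C^*=(1,\dots,1).$$

In an implementation, nodes estimate $OI(C)$ by gossip. As in the original proof, we take these values to be exact.

A *sampling density* is a product distribution $\Theta(C)=\prod_{i}\theta_i(C[i])$. At a fixed temperature $\gamma>0$, the *Boltzmann weight* of $C$ is $H(C)=\exp(OI(C)/\gamma)$. We write $\lambda(\cdot)$ for the indicator of a condition.

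## 4. THE CROSS-ENTROPY-DRIVEN MECHANISM

CESM, as specified in Figure 2 of Chen et al. [2010], starts from the uniform density $\Theta^{(0)}$. In each round it draws $C_1,\dots,C_T$ independently from the current density $\Theta$. Node $i$ then sets

$$\theta_i(s)\leftarrow\frac{\hat H(i,s)}{\sum_{r\in\mathcal S}\hat H(i,r)},\qquad\text{where}\quad \hat H(i,s)=\frac1T\sum_{t=1}^T H(C_t)\,\lambda(C_t[i]=s).\tag{1}$$

The mean of $\hat H(i,s)$ is

$$\tilde H(i,s,\Theta)=\sum_{C:\,C[i]=s}H(C)\,\Theta(C).\tag{2}$$

The *exact update* is (1) with $\tilde H$ in place of $\hat H$. This is the replacement marked "$\cong$" in Equation (24) of Chen et al. [2010]. Under either update, $\Theta^{(h)}$ denotes the density after $h$ rounds.

### 4.1 Effectiveness in Terms of Rounds

Let $\epsilon,\alpha\in(0,1)$. Following Equation (14) of Chen et al. [2010], call a problem *$(\epsilon,\alpha)$-unimodal at temperature $\gamma$* if every sampling density with $\Theta(C^*)>\epsilon$ satisfies

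$$\tilde H(i,s,\Theta)\le(1-\alpha)\,\tilde H(i,1,\Theta)\qquad\text{for all } i \text{ and all } s\ne1.\tag{3}$$

The original theorem takes $\epsilon$ arbitrarily small and chooses $\gamma$ accordingly. We need only one value $\epsilon<m^{-N}$, which says that the condition covers the initial density. Any temperature at which the condition holds may be used.

**THEOREM 1.** *Let the problem be $(\epsilon,\alpha)$-unimodal at temperature $\gamma$, with $\epsilon<m^{-N}$. Under the exact update at that temperature,*

$$\Theta^{(h)}(C^*)\ge1-Nm(1-\alpha)^h\qquad\text{for all }h\ge0.$$

*In particular, for $0<\delta<1$, a single configuration sampled after $\lceil\alpha^{-1}\ln(Nm/\delta)\rceil$ or more rounds equals $C^*$ with probability at least $1-\delta$.*

The proof is in Appendix II. For fixed $m$ and $\alpha$, as in the original analysis, the number of rounds is $O(\log N+\log\frac1\delta)$. The original argument bounds the expected number of further draws needed from the resulting density by $\log N$. Theorem 1 bounds it by $1/(1-\delta)$.

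The same induction tolerates sampling error. It therefore gives a result about the actual mechanism, with no approximation of the update.

**THEOREM 2.** *Assume the unimodality hypothesis of Theorem 1, and let $0<\delta<1$. Let $k$ be the least integer with $(1-\alpha/2)^k\le\delta/(Nm)$, so that $k\le\lceil2\alpha^{-1}\ln(Nm/\delta)\rceil$. If CESM uses update (1) with*

$$T\ge16\,k\,\alpha^{-2}(Nm/\delta)^3\,m^N,$$

*then, with probability at least $1-\delta$, we have $\Theta^{(k)}(C^*)\ge1-\delta$.*

The proof is in Appendix III. With such a large $T$, the first round is already likely to contain $C^*$. The content of Theorem 2 is that the nodes' own sampling probabilities settle on it.

### 4.2 Limits in Terms of Samples

As Chen et al. [2010] observe, every problem with a unique optimum is unimodal at a low enough temperature. Indeed, let $\Delta>0$ be the gap between the two largest values of $OI$. If $\Theta(C^*)>\epsilon$ and $s\neq1$, then

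$$\tilde H(i,s,\Theta)\le e^{-\Delta/\gamma}H(C^*)\qquad\text{and}\qquad\tilde H(i,1,\Theta)\ge\epsilon H(C^*).$$

Thus, for any $\epsilon$, condition (3) holds with $\alpha=1/2$ once $\gamma\le\Delta/\ln(2/\epsilon)$. This applies in particular to the *needle problem*, $OI(C)=\lambda(C=C^*)$.

**THEOREM 3.** *Run CESM with update (1), any $T\geq 1$, and any $\gamma>0$. For $K\ge1$, let $P_K$ be the probability that $C^*$ is among the first $K$ samples, counted across rounds.*

*(a) For every problem, $P_K\le K\exp(-N/(2K^2))$.*

*(b) For the needle problem, $P_K\le Km^{-N}$.*

The proof is in Appendix III. For large $N$, take $K=\lfloor\sqrt{N/(2\ln N)}\rfloor$ in part (a), which gives $P_K\le N^{-1/2}$. Conditioned on any event of probability at least $1/2$, the expected number of samples needed to find $C^*$ is then at least $(1-2N^{-1/2})K$. So the literal bound of the original theorem fails at $\delta=1/2$, however $T$ and $\gamma$ depend on $N$. The polylogarithmic communication bound in Corollary 1 of Chen et al. [2010] fails with it, since the mechanism runs one gossip computation per sample.

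Part (b) shows that the factor $m^N$ in Theorem 2 cannot be removed. If the conclusion of that theorem holds for the needle problem, then sample number $kT+1$ equals $C^*$ with probability at least $(1-\delta)^2$. Hence $kT+1\ge(1-\delta)^2m^N$.

## 5. CONCLUSION

On a unimodal problem with $\epsilon<m^{-N}$, each exact update shrinks the odds of every wrong status against the optimal one by a factor of $1-\alpha$ or better. The logarithmic round bound follows from this fact and a union bound, and it persists under sampling when $T$ is large enough. The total number of samples cannot be logarithmic. Even a polynomial bound on samples would need a stronger hypothesis than unimodality, one that excludes the needle problem.

## APPENDIXES

## APPENDIX I

Table I. Notation Index

| Notation | Description |
|---|---|
| $N$, $m$, $T$ | Numbers of nodes, statuses per node, and samples per round |
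| $C^*=(1,\dots,1)$ | Optimal configuration |
| $H(C)$ | Boltzmann weight $\exp(OI(C)/\gamma)$ |
| $\theta_i(s)$ | Probability that node $i$ samples status $s$ |
| $\Theta^{(h)}$ | Sampling density after $h$ rounds |
| $\hat H$, $\tilde H$ | Sample average in (1) and its mean (2) |
| $\epsilon$, $\alpha$ | Threshold and margin in (3) |

## APPENDIX II

This appendix contains the whole proof of Theorem 1.

PROOF. Call a density *$b$-concentrated* if $\theta_i(s)\le b\,\theta_i(1)$ for all $i$ and all $s\ne1$.

Let $\Theta$ be $b$-concentrated with $b\le1$. Fix a node $i$, and let $\Theta'$ be $\Theta$ with $\theta_i$ replaced by the uniform distribution. Under $\Theta'$, status 1 is a most likely status at every node. Hence $\Theta'(C^*)\ge m^{-N}>\epsilon$, and (3) applies to $\Theta'$. Since $\Theta(C)=m\,\theta_i(C[i])\,\Theta'(C)$, we get for $s\ne1$

$$\begin{aligned}\tilde H(i,s,\Theta)&=m\,\theta_i(s)\,\tilde H(i,s,\Theta')\\&\le m\,b\,\theta_i(1)\,(1-\alpha)\,\tilde H(i,1,\Theta')=(1-\alpha)\,b\,\tilde H(i,1,\Theta).\end{aligned}\tag{4}$$

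So the exact update of $\Theta$ is $(1-\alpha)b$-concentrated. The uniform density is 1-concentrated, and by induction $\Theta^{(h)}$ is $(1-\alpha)^h$-concentrated.

By the union bound, every $b$-concentrated density satisfies

$$1-\Theta(C^*)\le\sum_{i=1}^N\sum_{s\ne1}\theta_i(s)\le Nmb.\tag{5}$$

Take $b=(1-\alpha)^h\le e^{-\alpha h}$. □

*Remark.* Equation (24) of Chen et al. [2010] applies unimodality to a quantity $\bar H$. This is not defined there, but it plays the role of the conditional mean of $H(C)$ given $C[i]=s$. One might therefore read (3) as a condition on conditional means. The proof above covers that reading too. It uses (3) only at a node whose distribution is uniform, where the conditional mean is $m\tilde H$ and the two conditions coincide.

## APPENDIX III

This appendix proves Theorems 2 and 3. Neither is needed for Theorem 1.

PROOF OF THEOREM 2. Scaling $H$ changes neither the update nor (3), so assume $H(C^*)=1$. Then $0<H\le1$. Put $\beta=1-\alpha/2$ and $\eta=\alpha\delta/(4Nm)$.

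Fix $0\le h<k$ and condition on the first $h$ rounds. Suppose that $\Theta=\Theta^{(h)}$ is $b$-concentrated with $b=\beta^h$. The minimality of $k$ gives $\eta\le\alpha b/4$. For each node $i$, put

$$\mu_i=\tilde H(i,1,\Theta)\ge\Theta(C^*)\ge m^{-N}.$$

Each $\hat H(i,s)$ is an average of $T$ independent variables in $[0,1]$. By (4), their mean is at most $\mu_i$, and hence so is their variance. Chebyshev's inequality gives

$$\Pr\left(|\hat H(i,s)-\tilde H(i,s,\Theta)|>\eta\mu_i\right)\le\frac1{T\eta^2\mu_i}\le\frac{m^N}{T\eta^2}\le\frac{\delta}{kNm}.$$

With probability at least $1-\delta/k$, none of these $Nm$ deviations occurs. In that case (4) gives, for all $i$ and all $s\ne1$,

$$\frac{\hat H(i,s)}{\hat H(i,1)}\le\frac{(1-\alpha)b+\eta}{1-\eta}\le\frac{1-3\alpha/4}{1-\alpha/4}\,b\le\beta b,$$

so $\Theta^{(h+1)}$ is $\beta^{h+1}$-concentrated.

Since $\Theta^{(0)}$ is 1-concentrated, a union bound over the first round at which this step fails shows that $\Theta^{(k)}$ is $\beta^k$-concentrated with probability at least $1-\delta$. Now apply (5). □

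PROOF OF THEOREM 3. (a) We use Hoeffding's [1963] inequality: if $X$ is the average of $N$ independent variables in $[0,1]$ and $x>0$, then $\Pr(X\ge E[X]+x)\le e^{-2Nx^2}$.

Let $f_j$ be the fraction of nodes with status 1 in the $j$th sample. Given all earlier samples, $f_j$ is an average of $N$ independent indicators. Its conditional mean is $a_j=\frac1N\sum_i\theta_i(1)$, computed from the density then in use. By Hoeffding's inequality and a union bound, except with probability at most $K\exp(-N/(2K^2))$,

$$f_j<a_j+\frac1{2K}\qquad\text{for all }j\le K.\tag{6}$$

In the first round, $a_j=1/m\le1/2$. In later rounds, averaging (1) over the nodes shows that $a_j$ is a weighted average of the values $f_t$ from the preceding round, with weights proportional to $H(C_t)$. By induction, (6) therefore implies

$$f_j<\frac12+\frac j{2K}\le1\qquad\text{for all }j\le K.$$

None of these samples is $C^*$.

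(b) Run CESM on the needle problem and on the constant index $OI\equiv0$, using the same random numbers. The two runs agree up to and including the first sample equal to $C^*$, because all earlier samples have weight 1 in both. So $P_K$ is the same for both runs.

The law of the second run is unchanged by permuting the statuses at any node. Each of its samples is therefore uniformly distributed on $\mathcal S^N$, and a union bound gives $P_K\le Km^{-N}$. □
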